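# HOW FAR CAN TRAINING ORDER BEND A LEARNING CURVE? EXACT ENVELOPES AND ATTAINABLE EXPONENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

If the learning curve of the best fixed data mixture is known, how low can a curriculum push the error? For quadratic sources with a shared optimum, in any dimension, the answer is an explicit transform of that curve. No schedule goes below the transform, and for every completely monotone curve tending to zero, some pair of sources comes arbitrarily close to it. In particular, the best fixed mixture removes at least three quarters as much squared error as any schedule of equal budget, and this fraction is optimal. When errors are uncorrelated across modes, a second exact envelope applies: reordering is worth at most 6.6% more compute on a $t^{-1/2}$ curve and 10% on a $t^{-1}$ curve. With correlated errors, order can change the scaling exponent, and we determine every attainable pair of static and scheduled exponents. For mean source loss, a static exponent $\sigma\le1$ cannot be improved, while $1<\sigma<2$ can become $\sigma/(2-\sigma)$ and no more. Three equal phases attain this limit, and their advantage persists under noiseless stochastic gradient descent (SGD). In that range, improvement requires knowing the horizon.

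## 1 Introduction

Anonymous (2027), cited below as [A], compares curricula with the best fixed mixture, reoptimized at every budget. For two mirror sources in the plane, [A] finds exactly when some schedule wins. The compute saving in its leading example is a factor of 1.17. It also shows that order cannot change a power-law exponent when the problem splits into uniformly well-conditioned blocks.

Those results start from the source Hessians. What one usually measures is the comparator itself: the risk of the best fixed mixture as a function of budget. We ask what that curve alone implies. Among all problems with a given static learning curve, what is the lowest risk that a schedule can reach?

Our main result is a formula for this value (Theorem 2). One ellipsoid contains the endpoints of all trajectories with a given total exposure, which yields a lower bound. The harder direction is that the bound loses nothing. We construct two sources that steer the error to any chosen point of the ellipsoid, while their best fixed mixture follows the prescribed curve at all budgets.

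We then separate two situations. If the initial error is uncorrelated across modes, the exact envelope stays close to the static curve (Theorem 4). If modes are correlated, a large error that is easy to remove can be used to remove a small error that is hard to remove. This can change a scaling exponent, and Theorem 5 gives all the changes that are possible.

## 2 Related work

**Mixtures and schedules.** The model and comparator come from [A], the closest earlier work. Our three-phase example adapts its idea of aligning the residual with the next source. Dai and Zheng (2026) and Wu et al. (2026) study scaling laws for fixed mixtures, and the latter identify when mixing improves on each source's exponent. Mori et al. (2025) and Wen et al. (2026) optimize data schedules in particular models. Bordelon and Mori (2026) show the value of knowing the horizon for learning-rate schedules. We know of no earlier exact relation between the static and scheduled curves of general sources.

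**Comparison with product inequalities.** The Golden–Thompson inequality controls two phases with isotropic error, as [A] observes. Its many-factor extension involves complex powers (Sutter et al., 2016), so it does not directly bound a training transition. The Cauchy–Schwarz step in Lemma 1, and the scalar inequality behind Theorem 4(a), are continuous-time versions of O'Donnell and Venkateswaran's (2021) proof of the quantum union bound of Gao (2015). We do not claim that step as a new idea. Borodin and Kopecká (2019) and Reich and Zalas (2022) prove polynomial rates for specified orders of projections.

**Classical tools.** Paszkiewicz (2012), Kopecká and Müller (2014), and Kopecká and Paszkiewicz (2015) turn a vector by many small projections and use separated scales to encode many projections in a few. We borrow both ideas and implement the second with parallel sums (Anderson and Duffin, 1969). Our construction must additionally meet a budget and control every fixed mixture.

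## 3 Model and a constraint on every trajectory

Let $G_1,\dots,G_k$ be bounded positive semidefinite operators on a real separable Hilbert space. A schedule $\pi$ is a measurable path $p(t)$ of probability vectors, chosen before the initial error $e_0$ is drawn. The dynamics and the risk at budget $B$ are

$$\dot e=-G(p(t))e,\qquad G(p)=\sum_i p_iG_i,\qquad \mathcal R(\pi)=\tfrac12\,\mathbb E\langle e(B),Qe(B)\rangle .$$

Write $\Phi$ for the transition and $S$ for the second moment of $e_0$. Let $\mathcal R^*_{\rm stat}(B)$ and $\mathcal R^*_{\rm all}(B)$ be the infima over constant and arbitrary schedules. Lowercase $r$ denotes risk divided by initial risk. With two sources $G_A,G_B$, the scalar $p$ is the weight of $G_A$.

A trajectory has *exposure* $M$ and *dissipation* $D$:

$$M=\int_0^B G(p(t))\,dt,\qquad D=\int_0^B\langle e,G(p(t))e\rangle\,dt=\tfrac12\big(\|e_0\|^2-\|e(B)\|^2\big).$$

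**Lemma 1 (Endpoint ellipsoid).** *If $M\preceq N$, then $e_0-e(B)=N^{1/2}w$ for some $w$ with $\|w\|^2\le D$.*

Indeed, for every $z$, Cauchy–Schwarz gives

$$|\langle z,e_0-e(B)\rangle|=\Big|\int_0^B\langle G^{1/2}z,G^{1/2}e\rangle\,dt\Big|\le\sqrt{\langle z,Mz\rangle D}. \tag{1}$$

Thus $N^{1/2}z\mapsto\langle z,e_0-e(B)\rangle$ is a functional of norm at most $\sqrt D$. Take $w$ to be its representer.

## 4 The exact envelope and the size of the gap

In this section $Q=I$ and $\mathbb E\|e_0\|^2=1$. For a nonincreasing curve $r:[0,\infty)\to[0,1]$, define

$$\boxed{\mathcal E_r(B)=\sup_{T>B/4}\frac{4\int_0^\infty e^{-t/T}r(t)\,dt-B}{4T-B}.} \tag{2}$$

Letting $T\to\infty$ shows that $\mathcal E_r\ge0$.

**Theorem 2 (Exact envelope of a static learning curve).**

*(a) Every problem satisfies $r^*_{\rm all}(B)\ge\mathcal E_{r^*_{\rm stat}}(B)$ for all $B>0$.*

*(b) Let $r(t)=\int e^{-2\lambda t}\,d\nu(\lambda)$ for any probability measure $\nu$ on $(0,\infty)$. For every $B,\delta>0$, some finite-dimensional problem with two sources and deterministic $e_0$ satisfies*

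$$\sup_{t\ge0}|r^*_{\rm stat}(t)-r(t)|\le\delta,\qquad r^*_{\rm all}(B)\le\mathcal E_r(B)+\delta .$$

Part (b) includes the curve of every fixed mixture whose risk tends to zero.

**Why no schedule crosses the envelope.** Let a schedule have normalized risk $\ell$. The operator $\bar G=M/B$ is a fixed mixture, and Lemma 1 gives $e_0=e(B)+\sqrt B\,\bar G^{1/2}w$. Put $K=T^{-1}I+2\bar G$. For every $z$,

$$\langle z,e_0\rangle^2\le\langle z,Kz\rangle\big(T\|e(B)\|^2+\tfrac B2\|w\|^2\big).$$

Choose $z=K^{-1}e_0$ and take expectations:

$$\int_0^\infty e^{-t/T}\,\mathbb E\|e^{-t\bar G}e_0\|^2\,dt=\mathbb E\langle e_0,K^{-1}e_0\rangle\le T\ell+\tfrac B4(1-\ell). \tag{3}$$

The curve of $\bar G$ lies above $r^*_{\rm stat}$. Solving for $\ell$ proves (a).

**Why two sources reach it.** Equality in (1) requires a constant residual $G^{1/2}e$, whereas ordinary training lets that residual decay. We add coordinates that store error. Short phases rotate the stored error, almost without loss, so as to restore the residual. Two sources encode all these phases at widely separated weights. Under any fixed weight, the storage coordinates are damped before they can couple different modes. Appendices A and B give the proof.

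**Corollary 3 (Three quarters, area, and power laws).**

*(i) With $\ell=r^*_{\rm all}(B)$,*

$$r^*_{\rm stat}(B)\le F(\ell):=\Big(\frac{1+\sqrt\ell}{2}\Big)^2\exp\Big(-\frac{1-\sqrt\ell}{1+\sqrt\ell}\Big),\qquad 1-r^*_{\rm stat}(B)\ge\tfrac34(1-\ell).$$

*Two-source problems approach every point of the graph of $F$, and $3/4$ is optimal.*

*(ii) $\mathcal E_r(B)=0$ if and only if $B\ge4\int_0^\infty r(t)\,dt$.*

*(iii) If $r(t)\sim At^{-\sigma}$ with $0<\sigma<1$, then*

$$\mathcal E_r(B)\sim(1-\sigma)\,[A\,\Gamma(1-\sigma)]^{1/(1-\sigma)}\,(4\sigma/B)^{\sigma/(1-\sigma)}.$$

For example, if some schedule removes essentially all the error, a fixed mixture with the same budget leaves at most about $F(0)=1/(4e)\approx9.2\%$ of it.

## 5 Which gains survive uncorrelated errors?

Put $\psi(m)=\max\{0,(2-m)/(2+m)\}$.

**Theorem 4 (Exact envelope without correlations).** *Let $S$ and $Q$ be diagonal in an orthonormal basis $(v_j)$, with entries $s_j,q_j$ and $\sum_jq_js_j<\infty$.*

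*(a) Every schedule with $\langle v_j,Mv_j\rangle\le B\lambda_j$ whenever $s_j>0$ satisfies*

$$\boxed{\mathcal R(\pi)\ge\tfrac12\sum_jq_js_j\,\psi(B\lambda_j)^2.} \tag{4}$$

*(b) Take $Q=I$, finitely many positive pairs $(s_j,\lambda_j)$, and $B,\delta>0$. After adding coordinates with zero initial error, there are two sources with $\langle v_j,G_iv_j\rangle\le\lambda_j$ for which some schedule attains (4) within $\delta$, while $\mathcal R^*_{\rm stat}(t)$ is uniformly within $\delta$ of $\frac12\sum_js_je^{-2\lambda_jt}$.*

Thus the most that order can do is replace the factor $e^{-m}$ by $\psi(m)$ in each mode.

**The value of order in compute.** Suppose that $\sum_j\lambda_jv_jv_j^\top$ is an available fixed mixture, with risk $\mathcal R_0(t)\sim At^{-\sigma}$ for some $\sigma>0$. Part (a) covers every reordering that preserves this mixture's source totals. It also covers every schedule in the common-diagonal families of [A, Lemma 16]. For all these schedules,

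$$\mathcal R(\pi)\ge(1-o(1))\,\mathcal R_0(C_\sigma B),\qquad C_\sigma=\frac14\left(\frac{\Gamma(\sigma)}{\int_0^1u^{\sigma-1}\big(\frac{1-u}{1+u}\big)^2du}\right)^{1/\sigma}. \tag{5}$$

In particular,

$$C_{1/2}=\frac{\pi}{4(4-\pi)^2}\approx1.066,\qquad C_1=\frac1{12-16\log2}\approx1.099 .$$

The sources need not commute or share any block structure.

## 6 Exponents for fixed sources and under stochastic training

The preceding examples depend on the budget. We now fix the sources and the initial error and let $B\to\infty$.

Let $H=\frac1k\sum_iG_i$ and $Q=H^q$. The choice $q=0$ measures parameter error, and $q=1$ measures mean source loss. We assume only finite initial risk, so for $q=1$ the target may have infinite norm (Appendix C). The *exponent* of a curve $f$ is $\liminf_{B\to\infty}\log(1/f(B))/\log B$. Write $\sigma_{\rm stat}$ and $\sigma_{\rm all}$ for the exponents of the two optimal risks.

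**Theorem 5 (All attainable exponent pairs).** *If $0<\sigma_{\rm stat}<\infty$, then*

$$\boxed{\sigma_{\rm stat}\le\sigma_{\rm all}\le\Psi_q(\sigma_{\rm stat}),\qquad
\Psi_q(\sigma)=\begin{cases}\sigma,&\sigma\le q,\\ \sigma/(1+q-\sigma),&q<\sigma<q+1,\\ \infty,&\sigma\ge q+1.\end{cases}}$$

*Every such pair occurs with two sources of norm at most one and deterministic $e_0$. In these examples, three equal phases attain $\sigma_{\rm all}$: source $B$, then source $A$, then balance. When $\sigma_{\rm all}=\infty$, their risk decays exponentially.*

**Why three phases change the exponent.** Each block has a large, fast error component and a small, slow one. The first phase moves part of the large component so that, together with the small one, it forms an eigenvector of $G_A$. The second phase shrinks that eigenvector at a rate far above the slow rate. The third clears the large components in blocks where the second ran out of time. Under a fixed mixture, the large component decays before it can be used.

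**Proposition 6 (The horizon must be known).** *If $\sigma_{\rm stat}<q+1$, the learning curve of any single schedule on $[0,\infty)$ has exponent at most $\sigma_{\rm stat}$. This can fail for every finite $\sigma_{\rm stat}\ge q+1$.*

**Proposition 7 (The separation survives sampling).** *For every $\sigma>q$, there are two noiseless linear regression sources, with inputs of norm at most one, on which SGD with unit step and batch size one behaves as follows. The reoptimized static risk has exponent at most $\sigma$, while the three-phase schedule has exponent at least $\Psi_q(\sigma)$.*

## 7 Compute consequences and limitations

A static curve now gives an exact ceiling on what a search over curricula could achieve in this model. If the mean source loss decays with exponent at most one, no order improves that exponent. If errors are uncorrelated in the sense of Section 5, equation (5) also bounds the constant.

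The examples attaining the exact envelopes have large norms and many phases, and they depend on $B$ and $\delta$. The fixed sources of Theorem 5 attain the exponents, but we do not claim that they attain the constant in Corollary 3(iii). Their targets are precisely correlated across modes. Proposition 7 is a separation and does not classify SGD exponents. Label noise, conflicting optima, and feature learning are outside the analysis.

## References

W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26:576–594, 1969.

[A] Anonymous. When does training order buy compute? Exact boundaries and robust gain guarantees. Under review at ICLR, 2027.

B. Bordelon and F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.

P. A. Borodin and E. Kopecká. Alternating projections, remotest projections, and greedy approximation. arXiv:1911.06176, 2019.

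R. Dai and S. Zheng. Explaining data mixing scaling laws. arXiv:2606.08167, 2026.

J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 92:052331, 2015.

E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 223:175–186, 2014.

E. Kopecká and A. Paszkiewicz. Strange products of projections. arXiv:1508.05029, 2015.

F. Mori, S. Sarao Mannelli, and F. Mignacco. Optimal protocols for continual learning via statistical physics and control theory. *ICLR*, 2025.

R. O'Donnell and R. Venkateswaran. The quantum union bound made easy. arXiv:2103.07827, 2021.

A. Paszkiewicz. The Amemiya–Ando conjecture falls. arXiv:1203.3354, 2012.

S. Reich and R. Zalas. Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843, 2022.

D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. arXiv:1604.03023, 2016.

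H. Wen, K. Luo, T. Yan, W. Chen, and K. Lyu. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348, 2026.

D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011, 2026.

## Proof navigation

| Claim | Dependencies and location |
|---|---|
| Theorem 2(a) | Lemma 1; Section 4 |
| Theorem 2(b), Corollary 3, Theorem 4 | Realization in Appendix A; proofs in Appendix B |
| Limits in Theorem 5 and Proposition 6 | Dissipation estimates; Appendix C |
| Examples and Proposition 7 | Three-dimensional blocks; Appendix D |

## A Two sources realize the endpoint ellipsoid

A phase $(t,s)$ has duration $t+s$ and transition $e^{-(tG_A+sG_B)}$.

**Lemma 8 (Parallel sums from two sources).** *Let $G_0\succeq0$ and orthogonal projections $P_1,\dots,P_N$ act on a finite-dimensional space $V$. Given $\alpha_j,\kappa_j>0$, put*

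$$X(t,s)=tG_0+\sum_j\beta_jP_j,\qquad \beta_j=\frac{t\alpha_j\,s\kappa_j}{t\alpha_j+s\kappa_j},\qquad X(0,0)=0.$$

*For every $\delta>0$, there are two sources on a larger finite-dimensional space such that, with $\iota$ the inclusion of $V$,*

$$\|e^{-(tG_A+sG_B)}\iota-\iota e^{-X(t,s)}\|\le\delta\quad\text{for all }t,s\ge0.$$

*Their compressions to $V$ are $G_0+\sum_j\alpha_jP_j$ and $0$.*

*Proof.* On pairs $(x,\zeta)\in V\oplus V^N$, define $G_A$ and $G_B$ by the quadratic forms

$$\langle x,G_0x\rangle+\sum_j\alpha_j\|P_jx+\zeta_j/\epsilon\|^2\qquad\text{and}\qquad\sum_j\kappa_j\|\zeta_j/\epsilon\|^2 .$$

For $(t,s)\ne(0,0)$, put $Y=tG_A+sG_B$, $\theta_j=t\alpha_j/(t\alpha_j+s\kappa_j)$, and $Jx=(x,(-\epsilon\theta_jP_jx)_j)$. Direct substitution gives $YJ=\iota X$ and $\|J-\iota\|\le\epsilon\sqrt N$. Hence $(I+Y)J=\iota(I+X)+(J-\iota)$. Multiplying by the two resolvents yields

$$\|(I+Y)^{-1}\iota-\iota(I+X)^{-1}\|\le2\epsilon\sqrt N .$$

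For $n$th powers of the resolvents, telescoping gives the bound $2n\epsilon\sqrt N$. Approximate the continuous function $z\mapsto e^{1-1/z}$ on $[0,1]$ uniformly by a polynomial, and then take $\epsilon$ small. None of these estimates depends on $(t,s)$. □

**Proposition 9 (Realization with a controlled comparator).** *Let $M=\bigoplus_bM_b\succ0$ act on a finite-dimensional space $W=\bigoplus_bW_b$. Suppose that $x_b,y_b,w_b\in W_b$ satisfy*

$$x_b-y_b=M_b^{1/2}w_b,\qquad 2\|w_b\|^2\le\|x_b\|^2-\|y_b\|^2. \tag{6}$$

*For every $\delta>0$, there are two sources on a larger finite-dimensional space, with compressions $M$ and $0$ to $W$, such that:*

1. *One schedule of budget one has $\|\Phi x_b\|\le\|y_b\|+\delta$ for all $b$.*
2. *For all $p$, all $T\ge0$, and all unit $x\in W$, we have $\|e^{-TG(p)}x\|^2\ge\|e^{-TM}x\|^2-\delta$.*
3. *One weight $p_*$ has $\|e^{-TG(p_*)}x\|^2\le\|e^{-TM}x\|^2+\delta$ for all such $T$ and $x$.*

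*Proof.* **Steering with free projections.** Let $U_b$ be a copy of $W_b$ plus one storage coordinate. Put $U=\bigoplus_bU_b$ and $V=W\oplus U$. If $e\in V$ has component $y$ in $W$ and component $\xi$ in the copy of $W$, set

$$Ae=M^{1/2}y+\sqrt\gamma\,\xi,\qquad G_0=A^\top A .$$

For now, allow the maps $I-\omega\omega^\top$, for unit $\omega\in U_b$, at no cost. Finitely many of them send any $f\in U_b$ to any $f'\in U_b$ with $\|f'\|<\|f\|$. To see this, work in a plane containing both vectors. Turning through an angle $\vartheta$ by $l$ equal projections multiplies the norm by $\cos^l(\vartheta/l)$, which tends to one. Projecting to another line and back then removes any excess length. These maps fix $W$ and all other blocks.

Interleave them with $n-1$ work steps $e^{-hG_0}$, where $h=1/n$, shared by all blocks. Fix a block and drop its index. We may assume $w\ne0$, since otherwise claim 1 follows from contraction. If $Ae=w$ at the start of a work step, then $Ae(\tau)=e^{-\tau(M+\gamma I)}w$ during it. The step therefore changes the $W$ component by $-h(x-y)+O_\gamma(h^2)$. It lowers the squared norm by strictly less than $2h\|w\|^2$.

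Fix $\eta>0$ and start from $x$ plus a vector in $U_b$ of squared norm $2\eta$. Before work step $i=0,\dots,n-2$, we use free projections to arrange

$$Ae=w,\qquad \|e\|^2=\|x\|^2+\eta-2ih\|w\|^2. \tag{7}$$

We check by induction that this is possible. The $W$ component at that time is $y^{(i)}=x-ih(x-y)+O_\gamma(h)$. Convexity and (6) give

$$\|y^{(i)}\|^2\le\|x\|^2-2ih\|w\|^2+O_\gamma(h).$$

For small $h$, the second condition in (7) thus assigns squared norm at least $\eta/2$ to $U_b$. The first requires $\xi=(w-M^{1/2}y^{(i)})/\sqrt\gamma$. Choose $\gamma$, before $h$, so that in every block

$$\big(\|w\|+\|M\|^{1/2}(\|x\|+1)\big)^2\le\gamma\eta/2 .$$

Then $\|\xi\|^2\le\eta/2$, and the storage coordinate holds the remainder. The required $U_b$ component is strictly shorter than the available one, by the strict bound on the preceding step or by the initial surplus. It can therefore be reached.

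After the last work step, project away $U$. The result is $y+O_\gamma(h)$. The whole product is a contraction, so it sends $x$ itself to a vector of norm at most $\|y\|+\sqrt{2\eta}+O_\gamma(h)$. Fix $\eta,\gamma,n$ so that the excess is below $\delta/2$.

**Paying for the projections.** List the free maps as $I-P_j$, $1\le j\le N$, with $P_1=P_U$. In Lemma 8 take $\alpha_j=L^{2j}$ and $\kappa_j=L^{2(N+1-j)}$.

The phase $(h,0)$ has $X=hG_0$. The phase $(L^{1-2i},L^{2i-2N-1})$ has

$$t\alpha_j=L^{1+2(j-i)},\qquad s\kappa_j=L^{1-2(j-i)} .$$

Thus $\beta_i=L/2$ and $\beta_j\le1/L$ for $j\ne i$, so $e^{-X}\to I-P_i$ as $L\to\infty$. Each such phase lasts at most $2/L$. For large $L$ they all fit in the unused time $h$, and padding the schedule to budget one cannot increase any norm.

**Controlling fixed mixtures.** We first show that

$$t\to t_0<\infty,\quad\beta_1\to\infty\quad\Longrightarrow\quad e^{-X}x\to e^{-t_0M}x, \tag{8}$$

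uniformly over unit $x\in W$. Put $z(\tau)=e^{-\tau X}x$. Then $\beta_1\|P_Uz\|^2\le\langle z,Xz\rangle\le1/\tau$. Also,

$$P_W\dot z=-tMP_Wz-tP_WG_0P_Uz .$$

The last term has integrated norm $O(\beta_1^{-1/2})$ on $[0,1]$, which proves (8).

Next we claim that

$$\liminf_{L\to\infty}\ \inf_{t,s\ge0,\ x\in W,\ \|x\|=1}\big(\|e^{-X(t,s)}x\|^2-\|e^{-tM}x\|^2\big)\ge0. \tag{9}$$

It suffices to consider sequences along which $x$ converges, $t\to t_0\in[0,\infty]$, and $s\kappa_1\to\beta\in[0,\infty]$.

- If $t_0=\infty$, the subtracted term tends to zero.
- If $t_0=0$, spectral Jensen gives $\|e^{-X}x\|^2\ge e^{-2t\langle x,Mx\rangle}\to1$.
- If $0<t_0<\infty$ and $\beta=\infty$, then $\beta_1\to\infty$ and (8) applies.
- If $0<t_0<\infty$ and $\beta<\infty$, then $\beta_j\le s\kappa_j\to0$ for $j\ge2$, so $X\to t_0G_0+\beta P_U$. This operator preserves the mutually orthogonal planes spanned by each eigenvector of $M$ and its copy. Spectral Jensen in each plane gives the claim.

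Weight $p$ at budget $T$ has $t=pT\le T$, so (9) gives claim 2 for $X$.

For claim 3, take $p_*=1-1/L$. By (8), its curve converges to $\|e^{-TM}x\|^2$ at every $T$. The curves are nonincreasing, and the limit is continuous and tends to zero, uniformly in $x$. The convergence is therefore uniform.

Finally, fix $L$ large and apply Lemma 8 with a sufficiently small tolerance. Its errors at most add over the finitely many phases. Every $P_j$ vanishes on $W$, so the compressions to $W$ are $M$ and $0$. □

## B Proofs of the exact envelopes

In the attainment arguments, rescale the sources so that $B=1$.

**Proof of Theorem 2(b).** First let $\nu=\sum_jx_j^2\delta_{m_j}$ have finite support, and put $M=\operatorname{diag}(m_j)$ and $x=(x_j)$. For $\tau\ge1$, define

$$y_\tau=(I+\tau M)^{-1}x,\qquad w_\tau=\tau M^{1/2}y_\tau .$$

Then $x-y_\tau=M^{1/2}w_\tau$, and (6) holds exactly when

$$g(\tau):=\|y_\tau\|^2+2\|w_\tau\|^2=\sum_jx_j^2\,\frac{1+2\tau^2m_j}{(1+\tau m_j)^2}\le1 .$$

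We have $g(1)<1$. If $g<1$ throughout $[1,\infty)$, letting $\tau\to\infty$ shows that $y=0$ satisfies (6).

Otherwise choose $\tau>1$ with $g(\tau)=1$. Put $\ell=\|y_\tau\|^2$ and $T=\tau/2$. Then

$$\int_0^\infty e^{-t/T}r(t)\,dt=T\langle x,y_\tau\rangle=T\ell+\tfrac12\|w_\tau\|^2=T\ell+\tfrac14(1-\ell).$$

So $\ell$ equals the quotient in (2) at this $T$, and $\ell\le\mathcal E_r(1)$. In either case, apply Proposition 9 with one block and $e_0=x$.

For general $\nu$, take finitely supported measures on $(0,\infty)$ converging weakly to it. Their curves converge uniformly, by monotonicity. The argument used only $T\ge1/2$, where the quotient in (2) changes by at most twice the uniform error. □

**Proof of Corollary 3.** (i) Take $B=1$ and a schedule of normalized risk $\ell$. For $0\le\theta<1$, the tangent inequality $e^{2m}\ge e^\theta(1-\theta+2m)$ gives

$$e^{-2M}\preceq e^{-\theta}\big((1-\theta)I+2M\big)^{-1}.$$

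By (3) with $T=1/(1-\theta)$,

$$r^*_{\rm stat}(1)\le e^{-\theta}\Big(\frac{\ell}{1-\theta}+\frac{1-\ell}4\Big).$$

The choice $\theta=0$ gives the linear bound, and $\theta=(1-\sqrt\ell)/(1+\sqrt\ell)$ gives $F(\ell)$. Both pass to the infimum over schedules by continuity.

For sharpness, fix $\ell<1$ and keep this $\theta$. Take a unit vector $x\in\mathbb R^2$ with $x_1=(1+\sqrt\ell)/2$, and put $y=(\sqrt\ell,0)$ and $M=\operatorname{diag}(m,\Lambda)$. Condition (6) becomes

$$\frac{(1-\sqrt\ell)^2}{2m}+\frac{2x_2^2}{\Lambda}\le1-\ell .$$

It holds for every $m>\theta/2$ once $\Lambda$ is large. Proposition 9 then gives scheduled risk at most $\ell+o(1)$ and static risk at least $x_1^2e^{-2m}-o(1)$. Let $m\downarrow\theta/2$. Since $F(1)=1$ and $F'(1)=3/4$, the linear constant is optimal.

(ii) The integral in (2) increases to $\int_0^\infty r$ as $T\to\infty$.

(iii) That integral is asymptotic to $A'T^{1-\sigma}$, where $A'=A\Gamma(1-\sigma)$. For large $B$, a positive numerator forces $T\gtrsim B^{1/(1-\sigma)}$, so the denominator is asymptotic to $4T$. It remains to maximize $A'T^{-\sigma}-B/(4T)$. The maximum is at $T^{1-\sigma}=B/(4\sigma A')$ and has the stated value. □

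**Proof of Theorem 4.** Put $c=\langle v_j,\Phi v_j\rangle$ and $m=B\lambda_j$. Inequality (1) with $z=e_0=v_j$ gives $(1-c)^2\le\frac m2(1-c^2)$, so $c\ge(2-m)/(2+m)$. Keeping only the diagonal terms of

$$2\mathcal R=\sum_{i,j}q_is_j\langle v_i,\Phi v_j\rangle^2$$

proves (a). For (b), use Proposition 9 with one-dimensional blocks, $M_j=\lambda_j$, $x_j=v_j$, and $y_j=\psi(\lambda_j)v_j$. These satisfy (6), with equality when $\lambda_j\le2$. □

**Derivation of (5).** By Karamata's Tauberian theorem, $\mathcal R_0(t)\sim At^{-\sigma}$ implies $\frac12\sum_{\lambda_j\le\lambda}q_js_j\sim c\lambda^\sigma$ as $\lambda\downarrow0$, where $A=c\sigma\Gamma(\sigma)2^{-\sigma}$. Integration by parts shows that the right side of (4) is asymptotic to

$$c\sigma B^{-\sigma}\int_0^2m^{\sigma-1}\psi(m)^2\,dm=A(C_\sigma B)^{-\sigma}.\qquad\square$$

## C Limits on the exponent

Every mixture satisfies $G(p)\preceq kH$. Consider a time interval of length $b$, with displacement $d$ and dissipation $D$. Lemma 1 with $N=kbH$, together with $x^{1+q}e^{-2x}\le1$, gives

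$$\|H^{q/2}e^{-TH}d\|^2\le kbD\,T^{-1-q}. \tag{10}$$

Also $\|H^{1/2}G(p)e\|\le k\|H\|\,\|H^{1/2}e\|$. For $q=1$, the flow therefore extends to the completion of $(\ker H)^\perp$ in the norm $\|H^{1/2}\cdot\|$. This is the meaning of an infinite-norm target. Dissipation, defined by its integral, is continuous in this norm, so (10) and (12) extend by continuity.

**Proof of the limit in Theorem 5.** Let $\mathcal U(t)$ be the risk of the uniform mixture. Writing $e_0=e(B)+d$ and using (10), every schedule satisfies

$$\mathcal U(T)\le2\mathcal R(\pi)+kB\,\mathbb E[D]\,T^{-1-q}. \tag{11}$$

For $q=0$, we have $\mathbb E[D]\le\mathcal U(0)$.

For $q=1$, regard $D$ as a nonnegative quadratic form in $e_0$. It is at most $\frac12\|e_0\|^2$. Moreover $D=\langle e_0,d\rangle-\frac12\|d\|^2$, so (1) gives $D\le kB\|H^{1/2}e_0\|^2$. Split $e_0$ at the spectral value $1/(2B)$ of $H$. Apply the first bound to the upper part and the second to the lower part. With $\mu$ the expected spectral measure of $e_0$,

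$$\mathbb E[D]\le k\!\int\!\min\{1,2B\lambda\}\,d\mu\le2k\!\int\!(1-e^{-2B\lambda})\,d\mu=8k\!\int_0^B\mathcal U(t)\,dt. \tag{12}$$

We may assume $\sigma_{\rm stat}<q+1$. Let $u\le\sigma_{\rm stat}$ be the exponent of $\mathcal U$, and put $c=(q-u)_+$. For either value of $q$, we have $\mathbb E[D]\le B^{c+o(1)}$ uniformly over schedules.

Fix $0<\alpha<\sigma_{\rm all}$ and set $T^{1+q}=B^{1+c+\alpha}$ in (11). Taking the infimum over schedules gives $\mathcal U(T)\le B^{-\alpha+o(1)}$. Thus $u(1+c+\alpha)\ge(1+q)\alpha$, that is,

$$\alpha\le\frac{u(1+c)}{1+q-u}=\Psi_q(u)\le\Psi_q(\sigma_{\rm stat}).\qquad\square$$

**Proof of the limit in Proposition 6.** Suppose that one schedule has risk $\mathcal R(t)\le Ct^{-\alpha}$ for all $t>0$, where $0<\alpha<q+1$. Its expected dissipation on $[t,2t]$ is at most $\mathcal R(t)$ when $q=0$, and at most $2k\int_t^{2t}\mathcal R$ when $q=1$. Both are $O(t^{q-\alpha})$.

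Apply (10) to the intervals $[2^{-i}T,2^{1-i}T]$. The triangle inequality in $L^2$ gives

$$\sqrt{\mathcal U(T)}\le\sqrt{\mathcal R(T)}+C'T^{-(1+q)/2}\sum_{i\ge1}(2^{-i}T)^{(1+q-\alpha)/2}=O(T^{-\alpha/2}).$$

Hence $\sigma_{\rm stat}\ge\alpha$. □

## D A three-phase family

Fix $\sigma>q$ and put $s=\sigma-q$. For $j\ge1$, define

$$\lambda_j=2^{-j},\qquad\gamma_j=\lambda_j^{(1-s)_+}/400,\qquad y_j^2=\lambda_j^se^{-\sqrt j},\qquad f_j=y_j\sqrt{\gamma_j/\lambda_j}.$$

Both $y_j^2$ and $f_j^2$ are at most $e^{-\sqrt j}$. Block $j$ has an orthonormal basis $(u,u',v)$. Dropping the index, set

$$a=\sqrt\gamma\,u'+\sqrt\lambda\,v,\qquad b=(u-u')/\sqrt2,$$

$$G_A=uu^\top+aa^\top,\qquad G_B=bb^\top,\qquad e_0=2fu+yv .$$

The problem is the direct sum of these blocks. Both sources have norm one. Write $z=fu'+yv=ya/\sqrt\lambda$, and let $P$ project onto $\operatorname{span}(u,u')$.

**The balanced block.** We have $uu^\top+bb^\top\succeq(1-2^{-1/2})P$, so $H\succeq P/7$. The identity $\sqrt\lambda\,v=a-\sqrt\gamma\,u+\sqrt{2\gamma}\,b$ and Cauchy–Schwarz give $H\succeq\lambda vv^\top/3$. Also $\langle v,Hv\rangle=\lambda/2$. Hence two eigenvalues lie in $[1/7,1]$, and the smallest lies in $[\lambda/14,\lambda/2]$.

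A unit eigenvector $\xi$ for the smallest eigenvalue satisfies $\langle u,\xi\rangle^2+\langle a,\xi\rangle^2\le\lambda$. Therefore

$$|\langle e_0,\xi\rangle|\le2y,\qquad|\langle z,\xi\rangle|\le y. \tag{13}$$

We will use the dyadic estimate $\sum_j\lambda_j^\sigma\exp(-ct\lambda_j^\kappa)=O(t^{-\sigma/\kappa})$, valid for $c,\kappa>0$. By (13), the balanced risk is at most a constant times

$$\sum_j\lambda_j^\sigma e^{-B\lambda_j/7}+e^{-2B/7}=O(B^{-\sigma}).$$

**Every fixed mixture is slow.** Put $G=G(p)$ and $E=e^{-BG}$. Since $\langle v,Gv\rangle=p\lambda$, we have $\langle v,Ev\rangle\ge1-B\lambda$. Since $G\succeq puu^\top$,

$$p\langle u,Ev\rangle^2\le\langle Ev,GEv\rangle\le\langle v,Gv\rangle=p\lambda .$$

Thus $|\langle u,Ev\rangle|\le\sqrt\lambda$. This also holds at $p=0$, where $Ev=v$. It follows that

$$\langle v,Ee_0\rangle\ge y(1-B\lambda-2\sqrt\gamma). \tag{14}$$

Choose the block with $1/4<B\lambda_j\le1/2$. There (14) is at least $0.4y_j$ for every $p$. So $\mathcal R^*_{\rm stat}(B)\gtrsim\lambda_j^\sigma e^{-\sqrt j}=B^{-\sigma-o(1)}$, and $\sigma_{\rm stat}=\sigma$.

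**Attainment in Theorem 5.** Let $t=B/3$. Source $B$ sends $e_0$ to $fu+z+e^{-t}f(u-u')$. Source $A$ then produces $e^{-(\gamma+\lambda)t}z$ plus a vector of norm at most $3fe^{-t}$. After the balanced phase, (13) gives

$$\mathcal R\lesssim\sum_j\lambda_j^\sigma e^{-2\gamma_jt}+e^{-2t/7}.$$

For $s<1$ this is $O(B^{-\sigma/(1-s)})$, and for $s\ge1$ it is exponentially small. This attains $\Psi_q(\sigma)$.

For the remaining pairs, take two identical sources with eigenvalues $2^{-j}$ and squared initial coordinates $2^{-j(\sigma'-q)}$. Every schedule has risk of order $B^{-\sigma'}$, which realizes $(\sigma',\sigma')$. The direct sum with the family above realizes $(\sigma,\sigma')$ for every finite $\sigma'\in[\sigma,\Psi_q(\sigma)]$. □

**The example in Proposition 6.** For $s\ge1$, replace $2f$ by $4f$ in $e_0$. The static bounds persist, with $4\sqrt\gamma$ in (14). Source $B$ for time $\log2$ produces $3fu+z$. Under source $A$ from then on, every block decays at rate at least $1/400$. □

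**Proof of Proposition 7.** Put $\omega_j=1/(4j^2)$. Source $A$ outputs each of $u_j$ and $a_j$ with probability $\omega_j$. Source $B$ outputs $b_j$ with probability $\omega_j$. The remaining probability is placed on the zero input. An input $x$ updates $e$ to $e-\langle x,e\rangle x$. The Hessian blocks are the previous ones multiplied by $\omega_j$.

For a fixed mixture, the mean transition after $n$ updates is $(I-\omega_jG)^n$. The proof of (14) applies with $B=n$. Convexity of the risk then gives static risk at least $n^{-\sigma-o(1)}$, uniformly in $p$.

Now use three phases of $t$ updates and fix a block. Except with probability at most $2e^{-\omega t}$, the first phase draws $b$ and the second draws $u$. In that case the state after two phases is exactly $\chi z$, where $\chi=(1-\gamma-\lambda)^{l}$ and $l$ counts the draws of $a$. We have $\mathbb E\chi^2\le e^{-\omega\gamma t}$. In the exceptional case the squared norm is $O(e^{-\sqrt j})$, since all updates are contractions.

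In the third phase, each visit to the block draws uniformly from $u,a,b$. Starting from $z$, let $Z_i$ and $Y_i$ be the $L^2$ norms of $Pe$ and $\langle v,e\rangle$ after $i$ visits. Only a draw of $a$ couples these components, with coefficient $\epsilon=\sqrt{\gamma\lambda}$. Without the coupling, their mean squares contract by factors at most $19/21$ and $1-\lambda/3$. Minkowski's inequality gives

$$Z_{i+1}\le\tfrac{20}{21}Z_i+\epsilon Y_i,\qquad Y_{i+1}\le(1-\lambda/6)Y_i+\epsilon Z_i .$$

Since $21\epsilon^2\le\lambda/6$, the quantity $Y_i+21\epsilon Z_i$ is nonincreasing. Its initial value is $(1+21\gamma)y\le2y$. Hence $Y_i\le2y$ and $Z_i\le(20/21)^if+42\epsilon y$.

The block risk after $i$ visits is $O(Z_i^2+\lambda^qY_i^2)$. Average over the binomial number of visits, whose success probability is $3\omega/2$, and sum over blocks:

$$\mathcal R\lesssim\sum_j\lambda_j^\sigma e^{-\omega_j\gamma_jt}+\sum_je^{-\sqrt j-c\omega_jt}$$

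for some $c>0$. The second sum decays faster than every power of $t$. For every $\delta>0$ we have $\omega_j\gamma_j\ge c_\delta\lambda_j^{(1-s)_++\delta}$, so the first sum is $O(t^{-\sigma/((1-s)_++\delta)})$. Letting $\delta\downarrow0$ gives exponent at least $\Psi_q(\sigma)$. □
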